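\documentclass[11pt]{article}
\usepackage{bm,amsmath,amssymb,amsfonts,algorithm,algpseudocode}
\title{Instance-Optimal Clustering in GLMs with Incidental Parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\def\qed{\hfill$\diamondsuit$}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newcommand{\E}{{\rm E}}
\newcommand{\Err}{{\rm Err}}
\newcommand{\Loss}{{\rm Loss}}
\begin{document}
\maketitle

\begin{abstract}
Zhang and Lin group $N$ generalized linear models (GLMs), each with $n$ observations, by a sub-vector of their coefficients. Their main theorem gives consistency if the number of clusters is known and $N=o(e^{n^\alpha})$ for some $\alpha<1$. This article replaces the growth condition by an oracle inequality. We give a method that matches, on every separated configuration, an oracle that knows the unordered list of all $N$ coefficient vectors. The comparison has leading constant one, both for the probability of exact recovery and for the number of errors. For a fixed separation, the price is a number of extra observations per object that is polynomial in $\log n$ and $\log\log N$. The number of clusters is unknown, and the cluster sizes and incidental coefficients are arbitrary. We also determine the optimal number of errors. In particular, exact recovery has a threshold at $\log N=nI$, where $I$ is a Chernoff information, and the method attains it within a power of $\log n$. Generalized $k$-means can miss the attainable exponent by an arbitrarily large factor.
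\end{abstract}

\section{Introduction}
\label{sec:introduction}

Statistical models can themselves be the objects of a cluster analysis. Zhang and Lin~\cite{zhanglin} consider $N$ objects, each described by a GLM with $n$ observations. One part of the coefficient vector is shared within a cluster. The other part, such as an intercept reflecting population size, is incidental and varies freely. They call this the unsaturated clustering problem and solve it by generalized $k$-means with a likelihood ratio dissimilarity. Their Theorem 1 states that the clusters are recovered exactly, with probability tending to one, if $k$ is known and $N=o(e^{n^\alpha})$ for some $\alpha\in(0,1)$. Their Theorem 2 treats an unknown $k$ under a further condition on a penalty. These are sufficient conditions. They do not tell us when recovery is possible, or how many errors must be made when it is not.

Sufficient conditions are also available for latent groups in panel data~\cite{bonhomme,su,liu}, including small groups~\cite{nishi}, and for sequences with composite distributions~\cite{wang}. Sharp results mainly concern saturated problems, where all objects in a cluster have the same distribution. For Gaussian mixtures, thresholds and error exponents are given in~\cite{ndaoud,chenyang,chenyang2}, and the critical window of a Gaussian template model is studied in~\cite{template}. The closest general result is that of Dreveton et al.~\cite{dreveton}. They identify the minimax error exponent of exponential family mixtures as the Chernoff information, up to a factor $1+o(1)$. Their upper bound needs a known $k$, clusters of size at least a constant times $N/k$, and a good initial partition. Their model has no incidental parameters.

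Incidental parameters change the problem. The best rule weighs each of their possible values by the number of objects having that value. These numbers may differ exponentially, and a profile likelihood ignores them. The natural benchmark is therefore the oracle of compound decision theory~\cite{robbins,hannan,greenshtein}, which knows all parameters but not which object has which. The classical bounds for this benchmark control an additive regret. Exact recovery requires more, because even one additional error among exponentially many objects is a failure.

We avoid estimating the weights. We first collect objects whose likelihood functions are nearly identical, since even the oracle cannot tell such objects apart. A few held-out observations from each object then decide by a vote which cluster dominates each collection. Several ingredients come from earlier work. Held-out replicates are used to imitate a Bayes rule in~\cite{krutchkoff,ignatiadis}. Competitive estimation~\cite{acharya,orlitsky} compares a method with the best symmetric rule, which must treat identical-looking items alike. Polynomial approximation gives nearly sufficient statistics for GLMs in~\cite{huggins}. Measuring a loss by extra observations is the deficiency of Hodges and Lehmann~\cite{hodges}.

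Theorem~\ref{thm:oracle} shows that our method with $n$ observations per object does as well as every oracle with $n-m$ observations. Here $m$ is a polylogarithmic multiple of $\delta^{-2}$, and $\delta$ is the separation between clusters. Theorem~\ref{thm:exponent} gives the optimal number of errors for each configuration. Corollary~\ref{cor:threshold} replaces $N=o(e^{n^\alpha})$ by $\log N\le nI-(\log n)^{O(1)}$, with $k$ unknown and with a matching converse. The remainder $o(n)$ of a first-order analysis thus becomes a power of $\log n$, and it is $O(\log n)$ in normal regression. To our knowledge, these results are new for GLMs even in the saturated case.

Section~\ref{sec:method} describes the method, and Section~\ref{sec:asymptotic} proves its properties. Section~\ref{sec:application} applies them to regression models and compares the method with generalized $k$-means. Section~\ref{sec:discussion} discusses limitations.

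\section{Method}
\label{sec:method}

The model is stated in Section~\ref{subsec:model} and the algorithm in Section~\ref{subsec:algorithm}. The conditions are checked for the usual GLMs in Section~\ref{subsec:specification}.

\subsection{Unsaturated Clustering in GLMs}
\label{subsec:model}

Object $i\in\{1,\dots,N\}$ consists of pairs $(x_{ij},y_{ij})$, $j=1,\dots,n$. The design is either \emph{fixed}, and may then differ between objects, or \emph{random}, meaning that all $x_{ij}$ are iid from one unknown law. Given the design, the $y_{ij}$ are independent with positive PMF or PDF $f(y\mid x_{ij},\theta_i)$. We write
\[
\theta_i=(a_i,\beta_i)\in\Theta=\Theta_1\times\Theta_2\subset\mathbb R^{q_1}\times\mathbb R^{q_2},\qquad q=q_1+q_2,
\]
where $\Theta$ is a compact box. The vector $a_i$ is incidental and may include a dispersion parameter. Objects $i$ and $i'$ are in the same cluster if $\beta_i=\beta_{i'}$. The resulting partition is ${\cal C}$, and it has $k$ clusters. For $\delta\in(0,1]$, the configuration $(\theta_1,\dots,\theta_N)$ is \emph{$\delta$-separated} if distinct values of $\beta_i$ are at Euclidean distance at least $\delta$.

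Fix $m<n$. The first $n-m$ observations of an object are its \emph{main sample}, and the last $m$ are its \emph{held-out sample}. Fix also a reference point $\theta^\circ\in\Theta$, and let $h(x,y,\theta)=\log\{f(y\mid x,\theta)/f(y\mid x,\theta^\circ)\}$. We assume the following, with fixed constants $c_0,C_0>0$.

\begin{itemize}
\item[(A1)] There is a fixed open set $U\subset\mathbb C^q$ containing $\Theta$ to which every $h(x,y,\cdot)$ extends holomorphically, with $|h(x,y,\cdot)|\le M(x,y)$ on $U$. For all $i$, $j$ and $\theta\in\Theta$, we have $\E_\theta\exp\{c_0M(x_{ij},y_{ij})\}\le C_0$.
\item[(A2)] For all $i$ and all $\theta,\theta'\in\Theta$,
\[
\E_\theta\prod_{j>n-m}\left\{\frac{f(y_{ij}\mid x_{ij},\theta')}{f(y_{ij}\mid x_{ij},\theta)}\right\}^{1/2}\le\exp(-c_0m\|\theta-\theta'\|^2).
\]
\end{itemize}

We count errors in two ways. For estimates $b=(b_1,\dots,b_N)$ of the $\beta_i$, let
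\[
\Loss(b)=\#\{i:\|b_i-\beta_i\|\ge\delta/2\}.
\]
For a partition ${\cal C}'$, let $\Err({\cal C}')$ be the number of misclustered objects under the best one-to-one matching between clusters of ${\cal C}'$ and clusters of ${\cal C}$. Objects in unmatched clusters count as errors. Thus $\Err({\cal C}')=0$ if and only if ${\cal C}'={\cal C}$.

\subsection{Likelihood Blocks and Held-Out Votes}
\label{subsec:algorithm}

Our dissimilarity measure compares the entire loglikelihood functions of two main samples:
\[
\ell_i(\theta)=\sum_{j\le n-m}h(x_{ij},y_{ij},\theta),\qquad
\Delta(i,i')=\max_{\theta\in\Theta}|\ell_i(\theta)-\ell_{i'}(\theta)|.
\]
Let $(\hat a_i,\hat\beta_i)$ be an MLE over $\Theta$ computed from the held-out sample of object $i$ alone. Put $t=n^q$ and $\tau=\delta/13$.

\begin{algorithm}[H]
\caption{\label{alg:main}Clustering by likelihood blocks}
\begin{algorithmic}[1]
\Statex{{\bf Input}: the $N$ objects, $m$ and $\delta$}
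\Statex{{\bf Output}: estimates $\tilde\beta=(\tilde\beta_1,\dots,\tilde\beta_N)$ and a partition $\hat{\cal C}$ with $\hat k$ clusters}
\State Visit the objects in a uniformly random order, which also breaks all ties. An object joins the block of the first seed within $\Delta$-distance $1/n$. If there is no such seed, it becomes the seed of a new block.
\State Break every block with at most $t$ objects into blocks of size one.
\State In each block $B$, find $i_B\in B$ maximizing $\#\{i\in B:\|\hat\beta_i-\hat\beta_{i_B}\|\le2\tau\}$. Set $\tilde\beta_i=\hat\beta_{i_B}$ for all $i\in B$.
\State Join $i$ and $i'$ if $\|\tilde\beta_i-\tilde\beta_{i'}\|\le6\tau$. Let $\hat{\cal C}$ be the set of connected components.
\end{algorithmic}
\end{algorithm}

The algorithm needs $N$ separate fits and $O(N^2)$ pairwise comparisons, each involving at most a $q$-dimensional maximization. It does not search over $k$ or over partitions.

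The required size of $m$ depends on how rich the family of likelihood functions is. Set $d=1$ if all possible $\ell_i$ lie in a nonrandom linear space whose dimension is bounded independently of $n$ and $N$. Set $d=q+1$ otherwise. Our condition is
\begin{equation}
\label{eq:m}
m\delta^2\ge AL^d,\qquad L=\log n+\log\log(3N),
\end{equation}
where $A$ is a sufficiently large constant. Only a lower bound on the separation is needed. For instance, $\delta=1/L$ and $m=\lceil L^{q+4}\rceil$ satisfy~\eqref{eq:m} and cover any fixed separation for large $n$.

\subsection{Specification}
\label{subsec:specification}

Under a canonical link, $f(y\mid x,\theta)$ is proportional to $\exp\{y\eta-b(\eta)\}$ with $\eta=x^\top\theta$. Suppose that the covariates are bounded and that $\eta$ stays in a compact interval inside the natural parameter space. Then $b$ is holomorphic near this interval, and (A1) holds with $M$ a multiple of $1+|y|$. Given $x$, one factor in (A2) has expectation
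\[
\exp\left\{b\Big(\frac{\eta+\eta'}2\Big)-\frac{b(\eta)+b(\eta')}2\right\}\le\exp\{-(\min b'')(\eta-\eta')^2/8\}.
\]
Hence (A2) holds for a fixed design if the eigenvalues of $m^{-1}\sum_{j>n-m}x_{ij}x_{ij}^\top$ are bounded away from zero. It holds for a random design if $\E(xx^\top)$ is nonsingular. Logistic and Poisson loglinear models are covered. We have $d=1$ if $x$ takes values in a fixed finite set, or if all objects share one design, as in the application in~\cite{zhanglin}.

In normal regression, the standard deviation $\sigma$ may be a component of $a_i$ ranging over a compact subinterval of $(0,\infty)$. Then $M$ is a multiple of $1+\|x\|^2+y^2$, so that sub-Gaussian random covariates are also allowed. The expectation above becomes
\[
\left(\frac{2\sigma\sigma'}{\sigma^2+\sigma'^2}\right)^{1/2}\exp\left\{-\frac{(\eta-\eta')^2}{4(\sigma^2+\sigma'^2)}\right\},
\]
which gives (A2) under the same design conditions. The sufficient statistic has fixed dimension, so $d=1$.

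\section{Asymptotic Properties}
\label{sec:asymptotic}

We assume (A1), (A2) and~\eqref{eq:m} throughout this section. Positive constants $c$ and $C$ may change from line to line. These constants and $A$ depend only on $\Theta$, $U$, $c_0$, $C_0$ and the dimension bound when $d=1$. In particular, $N$, $k$, $\delta$ and the configuration may all vary with $n$.

Taking $A$ large in~\eqref{eq:m} forces $n$ to be large and $\delta\ge n^{-1/2}$. A $\delta$-separated configuration has $k\le C\delta^{-q_2}\le Cn^{q_2/2}$, so
\begin{equation}
\label{eq:t}
t\ge\max(n,3k).
\end{equation}
Cauchy's estimate and the convexity of $\Theta$ give $|h(x,y,\theta)-h(x,y,\theta')|\le CM(x,y)\|\theta-\theta'\|$. For a given set of at most $n$ observations of one object, let $G$ be the event that their values of $M$ sum to at most $n^2$. By (A1) and Markov's inequality,
\begin{equation}
\label{eq:G}
P(G^c)\le C_0^ne^{-c_0n^2}\le e^{-cn^2}.
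\end{equation}
On $G$, the likelihoods of these observations at two points within distance $n^{-2}$ differ by at most a constant factor.

The first lemma rests on the classical entropy bound for analytic functions~\cite{kolmogorov}. We include the argument.

\begin{lem}
\label{lem:seeds}
For every configuration, the number $K$ of seeds in Step 1 satisfies $P(\log K>CL^d)\le1/n$.
\end{lem}

\noindent
{\bf Proof.} By (A1) and a union bound, with probability at least $1-1/n$ all $M(x_{ij},y_{ij})$ are at most $c_0^{-1}\log(C_0Nn^2)$. Then all $|\ell_i|$ are bounded on $U$ by $V=Cn\log(3Nn)$, and $\log(nV)\le CL$. The seeds are more than $1/n$ apart in the supremum norm on $\Theta$. If $d=1$, a volume comparison gives $K\le(1+2nV)^C$.

For the general case, choose $r>0$ such that the closed polydisc of radius $2r$ around each point of $\Theta$ lies in $U$. Cover $\Theta$ by a fixed number of polydiscs of radius $r$ centered in $\Theta$. On the one centered at $\theta^*$,
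\[
\ell_i(\theta)=\sum_\nu c_{i\nu}\{(\theta-\theta^*)/r\}^\nu,\qquad |c_{i\nu}|\le V2^{-|\nu|},
\]
where $\nu$ runs over multi-indices and the $c_{i\nu}$ are real. The terms with $|\nu|>CL$ contribute at most $1/(4n)$. There remain $T\le CL^q$ coefficients. Divide $[-V,V]$ into intervals of length $1/(2nT)$. If the remaining coefficients of $\ell_i$ and $\ell_{i'}$ fall in the same intervals for every polydisc, then $\Delta(i,i')\le1/n$. Therefore $K\le(4nTV+1)^{CT}\le\exp(CL^{q+1})$. \qed

\medskip
Call object $i$ \emph{accurate} if $\|\hat\beta_i-\beta_i\|\le\tau$.

\begin{lem}
\label{lem:mle}
Given the configuration and all main samples, each object is inaccurate with probability at most $Cn^{2q}e^{-cm\delta^2}$.
\end{lem}

\noindent
{\bf Proof.} Given the configuration, the held-out sample is independent of the main samples. The set $\{\theta\in\Theta:\|\theta-\theta_i\|>\tau\}$ contains an $n^{-2}$-net of itself with at most $Cn^{2q}$ points. Suppose that object $i$ is inaccurate and that $G$ holds for its held-out sample. Then the held-out likelihood at some point of the net is at least $c$ times that at $\theta_i$. By (A2) and Markov's inequality, this has probability at most $Ce^{-c_0m\tau^2}$ for each point. We sum over the net, add~\eqref{eq:G}, and use $m\delta^2\le n$. \qed

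\medskip
To state the main result, we draw the configuration from an exchangeable law $\pi$, independently of the design. The leading example is a fixed list of $N$ parameters assigned to the objects in a uniformly random order. An \emph{oracle} is any rule, possibly randomized, that may depend on $\pi$. In the example it knows $k$, the cluster sizes, the cluster coefficients, and the incidental parameters occurring in each cluster.

\begin{thm}
\label{thm:oracle}
Let $\pi$ be any exchangeable law on $\delta$-separated configurations. Let ${\cal C}^\circ$ and $b^\circ$ be any partition and any estimates computed by an oracle from the main samples. Then
\begin{equation}
\label{eq:exact}
P(\hat{\cal C}={\cal C})\ge P({\cal C}^\circ={\cal C})-\frac4n.
\end{equation}
Moreover, there is an event $\Omega$ with $P(\Omega)\ge1-2/n$, on which $\hat k\le k$ and $\Err(\hat{\cal C})\le\Loss(\tilde\beta)$, such that
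\begin{equation}
\label{eq:count}
\E\{\Loss(\tilde\beta)1_\Omega\}\le\Big(1+\frac{13}n\Big)\E\,\Loss(b^\circ).
\end{equation}
\end{thm}

\noindent
{\bf Proof.} Blocks always refer to those obtained after Step 2. There are at most $tK$ of them. Let $c_B$ be the largest number of objects in block $B$ that belong to one true cluster, and let
\[
W=\sum_B(|B|-c_B).
\]
We compare both the algorithm and the oracle with $W$.

\emph{The algorithm.} Let $\Omega$ be the event that every block $B$ has at most $|B|/t$ inaccurate objects. The blocks are determined by the main samples and the random order. Lemmas~\ref{lem:seeds} and~\ref{lem:mle}, with Markov's inequality in each block, give
\[
P(\Omega^c)\le\frac1n+t^2e^{CL^d}\cdot Cn^{2q}e^{-cm\delta^2}\le\frac2n
\]
if $A$ is large enough.

Suppose that $\Omega$ holds. By~\eqref{eq:t}, $c_B\ge|B|/k\ge3|B|/t$. The accurate objects of one cluster have estimates within $2\tau$ of each other. Hence the maximal count in Step 3 is at least $c_B-|B|/t$. At least $c_B-2|B|/t>0$ of the counted objects are accurate. Their true coefficients are within $3\tau$ of $\hat\beta_{i_B}$. Since $6\tau<\delta$, they share one value, say $\beta_B$.

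If $\beta_B=\beta_{B'}$, then $\|\hat\beta_{i_B}-\hat\beta_{i_{B'}}\|\le6\tau$. Otherwise this distance is at least $\delta-6\tau=7\tau$. Thus $\hat{\cal C}$ groups the blocks exactly by $\beta_B$. An object $i\in B$ contributes to $\Loss(\tilde\beta)$ if and only if $\beta_i\ne\beta_B$. It follows that $\hat k\le k$ and $\Err(\hat{\cal C})\le\Loss(\tilde\beta)$.

If $\beta_B$ is a most frequent value in $B$, the block contributes $|B|-c_B$ to the loss. If not, it contributes at most $|B|-c_B+2|B|/t$. In the latter case, the objects with value $\beta_B$ lie outside a most frequent cluster. Then $|B|-c_B\ge c_B-2|B|/t$, which implies $|B|-c_B\ge|B|/4$. Summing over the blocks,
\begin{equation}
\label{eq:W}
\Loss(\tilde\beta)\le(1+8/t)W\quad\mbox{on }\Omega.
\end{equation}

\emph{A symmetry of the posterior.} Let ${\cal D}$ consist of the main samples and the randomization used by the algorithm and the oracle. The conditional law $\Pi$ of the configuration given ${\cal D}$ has density proportional to $\exp\{\sum_i\ell_i(\theta_i)\}$ with respect to $\pi$. If $i$ and $i'$ lie in one block, then $\Delta(i,i')\le2/n$. Exchanging $\theta_i$ and $\theta_{i'}$ therefore changes the exponent by at most $4/n$, and it preserves $\pi$. Writing $T_{ii'}$ for this exchange, we obtain
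\begin{equation}
\label{eq:swap}
\Pi(T_{ii'}E)\ge e^{-4/n}\Pi(E)
\end{equation}
for every measurable set $E$ of configurations.

\emph{Proof of~\eqref{eq:count}.} Given ${\cal D}$, the blocks and $b^\circ$ are fixed. For $i,i'\in B$, inequality~\eqref{eq:swap} gives
\[
\Pi(\|\beta_i-b_i^\circ\|\ge\delta/2)\ge e^{-4/n}\,\Pi(\|\beta_{i'}-b_i^\circ\|\ge\delta/2).
\]
An open ball of radius $\delta/2$ contains at most one cluster value. Thus, in every configuration, at least $|B|-c_B$ indices $i'\in B$ satisfy the event on the right. Average over $i'\in B$, sum over $i\in B$ and over $B$, and take expectations. This yields $\E\,\Loss(b^\circ)\ge e^{-4/n}\E W$. Now~\eqref{eq:count} follows from~\eqref{eq:W}, because $(1+8/n)e^{4/n}\le1+13/n$ for large $n$.

\emph{Proof of~\eqref{eq:exact}.} Given ${\cal D}$, let ${\cal P}$ be a partition with at most $t/3$ clusters that splits some block $B$. Then $|B|>t$ by Step 2, so some cluster $S$ of ${\cal P}$ has at least three objects in $B$. The number of pairs $(i,i')$ with $i\in B\cap S$ and $i'\in B\setminus S$ is at least $|B|-1\ge t$.

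Exchanging $i$ and $i'$ in ${\cal P}$ gives a different partition for each such pair. Indeed, the new partition divides $S$ into $\{i\}$ and a set of size at least two, which identifies $i$. The object added to that set is $i'$. By~\eqref{eq:swap}, each of these partitions has posterior probability at least $e^{-4/n}\Pi({\cal C}={\cal P})$. Hence $\Pi({\cal C}={\cal P})\le e^{4/n}/t\le2/n$.

If ${\cal C}^\circ={\cal C}$ and $W>0$, then ${\cal C}^\circ$ is a partition of this kind. Therefore $P({\cal C}^\circ={\cal C},W>0)\le2/n$, and $P(W=0)\ge P({\cal C}^\circ={\cal C})-2/n$. By~\eqref{eq:W}, $\hat{\cal C}={\cal C}$ on $\Omega\cap\{W=0\}$. This proves~\eqref{eq:exact}. \qed

\medskip
Theorem~\ref{thm:oracle} also applies to nonrandom parameters. Suppose that the design is random or common to all objects. Call a rule \emph{symmetric} if renumbering the objects only renumbers its output, in distribution. Such a rule performs equally well under every ordering of a list. Algorithm~\ref{alg:main} is symmetric, and so is generalized $k$-means. Thus~\eqref{eq:exact} and~\eqref{eq:count} hold at each fixed $\delta$-separated configuration against every symmetric rule, even one designed for that configuration. \emph{If any symmetric rule is consistent with $n-m$ observations per object, then Algorithm~\ref{alg:main} is consistent with $n$.}

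We next evaluate the benchmark. In the rest of this section the design is random, and $p_\theta$ is the density of one pair $(x,y)$. For $\lambda\in[0,1]$, let
\[
D_\lambda(\theta,\theta')=-\log\int p_\theta^{1-\lambda}p_{\theta'}^\lambda.
\]
By H\"older's and Jensen's inequalities, $0\le D_\lambda\le2\E_\theta M\le C$. For $\theta=(a,\beta)$, let $w(\theta)$ be the number of objects with $\beta_i=\beta$ and $\|a_i-a\|\le n^{-2}$. Define
\begin{equation}
\label{eq:Gamma}
\Gamma_r=\sup_{\theta,\theta'}\ \min_{0\le\lambda\le1}\big\{(1-\lambda)\log w(\theta)+\lambda\log w(\theta')-rD_\lambda(\theta,\theta')\big\}.
\end{equation}
The supremum is over pairs with $\beta\ne\beta'$ and $w(\theta),w(\theta')\ge1$, and it is $-\infty$ if $k=1$. We have
\begin{equation}
\label{eq:shift}
\Gamma_n\le\Gamma_{n-m}\le\Gamma_n+Cm.
\end{equation}
The next lemma is a uniform version of the usual tilting bound~\cite{bahadur}.

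\begin{lem}
\label{lem:overlap}
Let $\theta,\theta'\in\Theta$ and $w,w'>0$. Put $F=wp_\theta^{\otimes n}$, $F'=w'p_{\theta'}^{\otimes n}$ and $\psi(\lambda)=\log\int F^{1-\lambda}F'^\lambda$. Then
\[
\int_G\min(F,F')\ge n^{-C}\exp\Big\{\min_{0\le\lambda\le1}\psi(\lambda)\Big\}.
\]
\end{lem}

\noindent
{\bf Proof.} Let $\lambda$ minimize $\psi$, and let $Q$ have density $e^{D_\lambda}p_\theta^{1-\lambda}p_{\theta'}^\lambda$. This density is at most $C(p_\theta+p_{\theta'})$. Hence $\E_Qe^{c_0M}\le C$ and $Q^n(G^c)\le e^{-cn^2}$. With $Z=\log(F'/F)$,
\begin{equation}
\label{eq:tilt}
\int_G\min(F,F')=e^{\psi(\lambda)}\,\E_{Q^n}\big\{1_G\min(e^{-\lambda Z},e^{(1-\lambda)Z})\big\}.
\end{equation}
By dominated convergence, $\mu=\E_{Q^n}Z$ equals $\psi'(\lambda)$, with one-sided derivatives at the endpoints. So $\mu=0$ if $0<\lambda<1$, $\mu\ge0$ if $\lambda=0$, and $\mu\le0$ if $\lambda=1$. In each case the minimum on the right of~\eqref{eq:tilt} is at least $e^{-|Z-\mu|}$. It is therefore enough to find $T\le C\log n$ with $Q^n(|Z-\mu|\le T)\ge cn^{-1/2}$.

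Under $Q^n$, $Z-\mu$ is a sum of $n$ iid copies of a centered variable $X$ with $|X|\le2M+C$. Let $s^2=\E_QX^2\le C$. Splitting at a large multiple of $\log n$ and using the exponential moment gives
\[
\E_Q|X|^3\le s^2C'\log n+1/n
\]
for a constant $C'\ge1$. Take $T=52C'\log n$. If $ns^2\le T^2/2$, Chebyshev's inequality gives $Q^n(|Z-\mu|\le T)\ge1/2$.

Otherwise $s^2\ge1/n$, and so $\E_Q|X|^3/s^2\le2C'\log n$. By the Berry--Esseen theorem~\cite[XVI.5]{feller}, the distribution function of $(Z-\mu)/(s\sqrt n)$ is uniformly within $3\E_Q|X|^3/(s^3\sqrt n)$ of the standard normal distribution function $\Phi$. Also $\Phi(u)-\Phi(-u)\ge u/4$ for $0\le u\le\sqrt2$. Hence
\[
Q^n(|Z-\mu|\le T)\ge\frac{T/4-12C'\log n}{s\sqrt n}\ge cn^{-1/2},
\]
as required. \qed

\begin{thm}
\label{thm:exponent}
Suppose that the design is random and $\log N\le n^{3/2}$. Let any $\delta$-separated list of parameters be assigned to the objects in a uniformly random order. There is a constant $C_1$ for which the following hold.
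\begin{itemize}
\item[(i)] With probability at least $1-C/n$, $\Err(\hat{\cal C})\le n^{4q+1}e^{\Gamma_{n-m}}$. In particular, $P(\hat{\cal C}={\cal C})\ge1-C/n$ if $\Gamma_{n-m}<-(4q+1)\log n$.
\item[(ii)] If $\Gamma_n\ge C_1\log n$, then every partition ${\cal C}^\circ$ computed by an oracle from all $n$ observations satisfies $\Err({\cal C}^\circ)\ge n^{-C_1}e^{\Gamma_n}$ with probability at least $1-C/n$.
\end{itemize}
\end{thm}

\noindent
{\bf Proof.} (i) Divide the list into at most $Cn^{2q}$ classes, such that within a class the $\beta_i$ are equal and the $a_i$ are within $n^{-2}$ of each other. Choose a member $\theta_S=(a_S,\beta_S)$ of each class $S$, so that $|S|\le w(\theta_S)$. Put $F_S=|S|p_{\theta_S}^{\otimes(n-m)}$. Consider the oracle that sets $b_i^\circ=\beta_S$, where $S$ maximizes $F_S$ at the main sample of object $i$.

On $G$, the main-sample densities of the members of $S$ sum to at most $CF_S$. By~\eqref{eq:G},
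\[
\E\,\Loss(b^\circ)\le Ne^{-cn^2}+C\sum_{\beta_S\ne\beta_{S'}}\int_{\{F_{S'}\ge F_S\}}F_S.
\]
Each integral is at most $\int F_S^{1-\lambda}F_{S'}^\lambda$ for every $\lambda\in[0,1]$, and hence at most $e^{\Gamma_{n-m}}$. Theorem~\ref{thm:oracle} now gives
\[
\E\{\Err(\hat{\cal C})1_\Omega\}\le C/n+Cn^{4q}e^{\Gamma_{n-m}}.
\]
Because $\Err$ is an integer, Markov's inequality at the level $\max(1,n^{4q+1}e^{\Gamma_{n-m}})$ proves (i).

(ii) Choose $\theta,\theta'$ that attain $\Gamma_n$ within $1$. Apply Lemma~\ref{lem:overlap} with $w=w(\theta)$ and $w'=w(\theta')$, and let $\phi=1_G\min(F,F')$. If $C_1$ is large enough, then
\[
R=\int\phi\ge n^{1-C_1}e^{\Gamma_n}\ge n.
\]
Each of the $w$ list entries counted by $w(\theta)$ has sample density at least $c_1\phi/w$, for a constant $c_1\in(0,1]$. We may therefore generate its sample in two stages. With probability $c_1R/w$ we \emph{mark} the entry and draw from $\phi/R$. Otherwise we draw from the remaining part of its law. We do the same for the $w'$ entries counted by $w(\theta')$, with marking probability $c_1R/w'$.

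Both numbers of marked entries are binomial with mean $c_1R$. By Chebyshev's inequality, both are at least $u=\lfloor c_1R/2\rfloor$ with probability at least $1-C/n$. On this event, use the marks to form $u$ disjoint pairs, each with one marked entry of each kind.

Condition on the marks, on all observed data, and on the unordered pair of objects to which each pair of entries is assigned. The assignment is uniform, and the two entries of a pair draw from the same density $\phi/R$. Hence the $u$ orientations of the pairs are independent and uniform, while ${\cal C}^\circ$ is fixed.

Suppose that clusters $S,S'$ of ${\cal C}^\circ$ are matched to the true clusters with values $\beta,\beta'$. Both objects of a pair can be correct under at most one of its two orientations. By Hoeffding's inequality, the probability that at least $3u/4$ pairs are entirely correct is at most $e^{-u/8}$. No pair is entirely correct unless both $S$ and $S'$ meet the $2u$ objects, which leaves at most $4u^2$ choices. Thus $\Err({\cal C}^\circ)\ge u/4$, except with conditional probability $4u^2e^{-u/8}\le C/n$. Finally, $u/4\ge R/n\ge n^{-C_1}e^{\Gamma_n}$ for large $n$. \qed

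\medskip
Let $\delta$ be fixed and $m=\lceil AL^d/\delta^2\rceil$. By~\eqref{eq:shift}, the two bounds then differ by a factor $\exp\{O((\log n)^d)\}$, which is a power of $n$ if $d=1$. To express the result as a growth condition, suppose that $k\ge2$ and let
\[
I=\min_{\beta\ne\beta'}\ \inf_{a,a'\in\Theta_1}\ \max_{0\le\lambda\le1}D_\lambda\{(a,\beta),(a',\beta')\},
\]
where $\beta,\beta'$ range over the cluster values. By (A2), $I\ge c_0\delta^2$.

\begin{cor}
\label{cor:threshold}
In the setting of Theorem~\ref{thm:exponent}, let $\delta$ be fixed and $m=\lceil AL^d/\delta^2\rceil$. There is a constant $C_2$, which may also depend on $\delta$ and on the density in (ii), for which the following hold as $n\to\infty$.
\begin{itemize}
\item[(i)] If $\log N\le nI-C_2(\log n)^d$, then $P(\hat k=k,\ \hat{\cal C}={\cal C})\to1$, whatever the cluster sizes and the $a_i$ are.
\item[(ii)] Suppose that the clusters have equal sizes and that the $a_i$ are iid from a fixed density bounded away from zero on $\Theta_1$. If $\log N\ge nI+C_2\log n$, then $P({\cal C}^\circ={\cal C})\to0$ for every oracle. With probability tending to one,
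\[
\frac{\Err({\cal C}^\circ)}N\ge e^{-nI-C_2\log n},\qquad
\frac{\Err(\hat{\cal C})}N\le e^{-nI+C_2(\log n)^d}.
\]
\end{itemize}
\end{cor}

\noindent
{\bf Proof.} Since $w\le N$, we have $\Gamma_{n-m}\le\log N-(n-m)I$. Also $mI=O((\log n)^d)$. Theorem~\ref{thm:exponent}(i) gives (i) and the upper bound in (ii).

For the lower bound, choose $\theta,\theta'$ that attain $I$ within $1/n$. As $k$ is bounded, $w(\theta)$ and $w(\theta')$ are binomial with means at least $cNn^{-2q}\to\infty$. With probability tending to one, both exceed half their means. Then $\Gamma_n\ge\log N-nI-(2q+1)\log n$. We apply Theorem~\ref{thm:exponent}(ii) given the list, with $C_2\ge C_1+2q+1$. \qed

\medskip
Part (i) covers every $N=e^{o(n)}$, and so every $N=o(e^{n^\alpha})$ with $\alpha<1$. Part (ii) shows that the constant $I$ cannot be increased.

\section{Application to Regression Models}
\label{sec:application}

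The threshold is explicit in common models. Let $y=a_i+x^\top\beta_i+\epsilon$, with $x\sim{\cal N}(0,\Sigma)$, $\epsilon\sim{\cal N}(0,\sigma^2)$ and a known $\sigma$. Then
\[
D_\lambda=-\log\E\exp\left[-\frac{\lambda(1-\lambda)}{2\sigma^2}\{a-a'+x^\top(\beta-\beta')\}^2\right].
\]
This is largest at $\lambda=1/2$ and smallest at $a=a'$. Hence
\[
I=\min_{\beta\ne\beta'}\frac12\log\left\{1+\frac{(\beta-\beta')^\top\Sigma(\beta-\beta')}{4\sigma^2}\right\}.
\]

\subsection{Comparison with Generalized $k$-Means}

The update in~\cite{zhanglin} tests each object against each cluster, after removing the object from its own cluster. It moves the object to the cluster with the smallest likelihood ratio statistic, except that one object is kept in each cluster. This rule does not satisfy Theorem~\ref{thm:oracle}, even if the incidental parameters are the same in all clusters.

\begin{prop}
\label{prop:kmeans}
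Let $y_{ij}=a_i+\beta_ix_{ij}+\epsilon_{ij}$, where the errors are known to be ${\cal N}(0,1)$ and $x_{ij}$ is uniform on $\{\mu-1,\mu+1\}$ for a fixed $\mu\ge3$. Let all $a_i$ be $0$, and let there be two clusters of size $N/2$ with slopes $0$ and $1$. Suppose that $n\to\infty$ and
\[
n/7\le\log N\le n(\mu-1)^2/9.
\]
Then Algorithm~\ref{alg:main}, with $\delta=1$ and $m=\lceil AL\rceil$, is consistent. With probability tending to one, ${\cal C}$ is not a fixed point of generalized $k$-means with free intercepts and $k=2$.
\end{prop}

\noindent
{\bf Proof.} Every pair in~\eqref{eq:Gamma} has $|a-a'|\le2n^{-2}$, so $D_{1/2}\ge(\mu-1-2n^{-2})^2/8$. Thus $\Gamma_{n-m}\le-cn$, and Theorem~\ref{thm:exponent}(i) gives consistency.

Let $v_i=\sum_j(x_{ij}-\bar x_i)^2\le n$, and let $\bar\beta_i$ be the least squares slope of object $i$. Given the design, $\bar\beta_i\sim{\cal N}(\beta_i,1/v_i)$ whenever $v_i>0$. For a set $S$ of objects, let $v_S=\sum_{i\in S}v_i$, and let $\bar\beta_S$ be the mean of the $\bar\beta_i$ with weights $v_i$. The likelihood ratio statistic between $i\notin S$ and $S$ is
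\[
\frac{v_iv_S}{v_i+v_S}(\bar\beta_i-\bar\beta_S)^2.
\]

An object with slope $0$ has $v_i\ge n/2$ and $0.52\le\bar\beta_i\le1$ with probability at least
\[
P(v_i\ge n/2)\big\{\Phi(-0.52\sqrt n)-\Phi(-\sqrt{n/2})\big\}\ge e^{-0.14n}
\]
for large $n$. Since $Ne^{-0.14n}\to\infty$, at least two such objects exist with probability tending to one.

With probability tending to one, both true clusters have $v_S\ge Nn/8$, and their pooled slopes are $o_P(1)$ and $1+o_P(1)$. Removing one of the objects just found changes the first pooled slope by $O(1/N)$. For such an object, the statistic against its own cluster is at least $v_i\{0.52^2-o_P(1)\}$. Against the other cluster it is at most $v_i\{0.48^2+o_P(1)\}$. At least one of the two objects is therefore moved. \qed

\medskip
As $\mu$ is arbitrary, the ratio between the two growth exponents is unbounded.

\subsection{The Number of Held-Out Observations}

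For $d=1$, the order of~\eqref{eq:m} cannot be improved in general, whatever method is used.

\begin{prop}
\label{prop:necessary}
Let $y_{ij}\sim{\cal N}(\beta_i,1)$, $\Theta=[0,1]$ and $\delta\to0$. Take $n=\lfloor\delta^{-2}\log(1/\delta)\rfloor$, $m=n-\lceil\delta^{-3/2}\rceil$ and $N=2\lfloor\delta^{-1/2}\rfloor$, so that $m\delta^2/L\to1/2$. For every method using all $n$ observations, there is a $\delta$-separated list, assigned in random order, on which its probability of exact recovery tends to zero. On the same list, an oracle using $n-m$ observations succeeds with probability tending to one.
\end{prop}

\noindent
{\bf Proof.} Let $J=N/2$. For $\xi\in\{0,1\}^J$, form the list with values $s/J$ and $s/J+\xi_s\delta$, $s=0,\dots,J-1$. For small $\delta$ we have $\delta\le1/(4J)$, and the list is $\delta$-separated.

The oracle rounds each main-sample mean to the nearest site $s/J$. All objects reach their own sites, except with probability at most $4J\exp\{-(n-m)/(32J^2)\}\to0$. The oracle then separates the two objects at site $s$ if and only if $\xi_s=1$.

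Now draw $\xi$ uniformly, and tell the method which list entry belongs to which object. Recovering ${\cal C}$ still requires all $J$ independent bits $\xi_s$. Each bit has Bayes error $\Phi(-\delta\sqrt n/2)\ge\delta^{1/4}$ for small $\delta$. The average success probability is at most $(1-\delta^{1/4})^J\to0$, so this bound holds for some $\xi$. \qed

\section{Discussion}
\label{sec:discussion}

In unsaturated clustering, ignorance of $k$, of the cluster sizes and of all coefficients costs at most $O(\delta^{-2}L^d)$ observations per object. This holds both where exact recovery is possible and where errors are unavoidable. The result requires a change of method, as Proposition~\ref{prop:kmeans} shows.

We have assumed a fixed compact $\Theta$ and the uniform conditions (A1) and (A2), which~\cite{zhanglin} does not impose. Compactness allows $k$ to grow polynomially in $n$, but no faster. The proof of Theorem~\ref{thm:oracle} uses it only through~\eqref{eq:t} and Lemmas~\ref{lem:seeds} and~\ref{lem:mle}, so it can sometimes be relaxed. Consider normal regression with a known variance, a bounded fixed design as in Section~\ref{subsec:specification}, and $\Theta=[-\rho,\rho]^q$ with $\rho\ge1$. The volume argument gives $\log K\le C(L+\log\rho)$, and the least squares estimate is inaccurate with probability at most $2qe^{-cm\delta^2}$. With this estimate and $t=\lceil n\rho\rceil^q$, Theorem~\ref{thm:oracle} holds once $m\delta^2\ge A(L+\log\rho)$. This admits $e^{n^\alpha}$ clusters with $m=O(n^\alpha)$.

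The constants have not been optimized, and we report no numerical study. The gain from pooling appears only when $N$ is very large. We do not know whether the power $q+1$ in~\eqref{eq:m} can be reduced to one for all GLMs, or how small $m$ can be when $\delta$ is fixed.

\end{document}
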